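\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\NF}{\operatorname{NF}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\softO}{\tilde{O}}

\title{Softly Optimal Arithmetic Modulo Zero-Dimensional Ideals\\
after Precomputation, with Applications to Recurrent Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recurrence relations of a linearly recurrent sequence with $r$ indices form
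a zero-dimensional ideal, and using these relations amounts to computing modulo
that ideal. We determine the worst-case cost of this arithmetic, up to
logarithmic factors, when $r\ge2$ is fixed and a polynomial-time precomputation
on the ideal is allowed. No genericity assumption is made on the ideal. First,
over any field and for any monomial order, if the staircase fits in a box with
sides $n_1\ge\dots\ge n_r$ and volume $V$, then products in the monomial basis,
and normal forms of polynomials supported in twice the box, take
$\softO(V^2/(n_1n_2))$ operations. In two variables this is quasi-linear in $V$.
Second, over a large enough field, every quotient of dimension $D$ has a basis
in which products take $\softO(D)$ operations if $r=2$ and $O(D^{2-2/r})$
operations if $r\ge3$, and its tensor rank is $O(D)$. Over infinite fields we
prove matching lower bounds for straight-line programs; in particular, for
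$r\ge3$ the worst-case cost of a product in the best basis is
$\Theta(D^{2-2/r})$. We apply the algorithms to recurrent sequences, including
vector sequences of truncated polynomials.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A linear recurrence of order $D$ over a field $\K$ is cheap to use. Arithmetic
modulo its polynomial is quasi-linear in $D$, so one can produce $D$ further
terms in $\softO(D)$ operations, or the term of index $N$ in $\softO(D\log N)$
operations \cite{Fiduccia85}. For a sequence with $r\ge2$ indices, the
polynomial is replaced by a zero-dimensional ideal $I$ of $\K[x_1,\dots,x_r]$,
the annihilator, and the order is replaced by the dimension $D$ of
$\Q=\K[x_1,\dots,x_r]/I$. Many algorithms find a Gr\"obner basis of $I$ from
terms of the sequence, see for example \cite{Sakata90,BBF17}. Hyun, Neiger and
Schost \cite{HNS21} do so for sequences of vectors over
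$\A=\K[x]/\langle x^d\rangle$, which correspond to $r=2$.

Their setting shows why a Gr\"obner basis is a poor substitute for the
univariate polynomial. For a sequence of order $\delta$, the basis may have
about $\delta d\min(\delta,d)$ coefficients, although $D\le\delta d$. The ideals
are usually not radical, they need not be Gorenstein, and their staircases may
have any shape. In fact, every zero-dimensional ideal is the annihilator of a
vector sequence. In this paper we ask how fast one can compute modulo such an
ideal once it is known. We fix $r$, count operations in $\K$, and allow a
precomputation which depends only on $I$.

Our first result concerns the usual monomial basis of $\Q$, for any monomial
order and over any field. Suppose that the staircase fits in a box with sides
$n_1\ge\dots\ge n_r$ and volume $V$. In Section~\ref{sec:layers} we compute
products in $\Q$, and normal forms of polynomials supported in twice this box,
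in $\softO(V^2/(n_1n_2))$ operations (Theorem~\ref{thm:nf}). For $r=2$ this is
$\softO(V)$, which is $\softO(\delta d)$ for the ideals of \cite{HNS21}. The
algorithm only handles coefficients near the boundary of the staircase. It moves
the input into thinner and thinner layers outside the staircase, and then uses
linear forms which vanish on $I$ to recover the normal form on thicker and
thicker layers inside.

The volume $V$ can be much larger than $D$. In Section~\ref{sec:generators} we
remove this dependence by replacing $x_1,\dots,x_r$ with random elements of
$\Q$, assuming that $\K$ has at least $4r^2D^{1+1/r}$ elements. We obtain a
basis of $\Q$ in which a product costs
\[
  \softO(D)\ \text{ operations if } r=2,
  \qquad
  O(D^{2-2/r})\ \text{ operations if } r\ge3
\]
(Theorem~\ref{thm:mult}). The precomputation takes an expected
$\softO(D^\omega)$ operations from the multiplication matrices, where $\omega$
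is an exponent of matrix multiplication. The same basis shows that the tensor
rank of $\Q$ is at most $4^r r!\,D$, and at most $4^rD$ in characteristic zero.

In Section~\ref{sec:lower} we prove that both running times are optimal in the
worst case, for straight-line programs over an infinite field
(Theorem~\ref{thm:lower}). The first is optimal up to logarithmic factors for
every box with $n_2\ge2$. The second is optimal up to a constant factor for
$r\ge3$, even if the basis can be chosen freely. Thus quasi-linear
multiplication is possible in all commutative algebras with two generators, but
not in all those with three, where the exponent is exactly $4/3$.
Section~\ref{sec:applications} gives the consequences for recurrent sequences
and for two-dimensional cyclic codes.

Quasi-linear arithmetic was known for several classes of ideals: those with a
univariate representation, triangular sets in a fixed number of variables
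\cite{LMS09}, and bivariate monomial ideals \cite{HMSS19}. The closest earlier
work is by van der Hoeven and Larrieu \cite{HL18}, who obtained quasi-linear
reduction after precomputation for sufficiently regular (``vanilla'') bivariate
Gr\"obner bases. For bivariate ideals with two generators, they removed the
precomputation for generic input and a graded order \cite{HL19}, and Villard
\cite{Villard23} gave a quasi-linear normal form under regularity assumptions on
the Sylvester matrices. For an arbitrary bivariate lexicographic basis with $t$
elements, the reduction of Schost and St-Pierre \cite{SS24} needs no
precomputation and costs $\softO(tV)$, which is $\softO(V^{3/2})$ in the worst
case. For any $r$, storing the whole matrix of the normal form map gives
$O(DV)$. We know of no earlier quasi-linear bound for all bivariate ideals, in
terms of either $V$ or $D$, and of no earlier linear bound on the tensor rank
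for all ideals in $r$ variables.

Several ingredients have precedents. Lowering degrees with a few precomputed
elements of the ideal at each dyadic scale is the method of
\cite{HL18,NRS20,HL21}; what we add is the restriction to boundary layers and
the recovery of the interior by duality. The resulting cost analysis resembles
that of nested dissection \cite{George73}. For $r=2$ over $\mathbb{C}$, Shustin
\cite[Prop.~10]{Shustin04} proved that polynomials of degree $O(\sqrt D)$ span
$\Q$ after a generic re-embedding. We need such a statement for all $r$ and in
all characteristics, and prove it by an exchange argument modelled on Galligo's
theorem on generic initial ideals \cite{Galligo74}. The lower bounds combine
classical parameter counting \cite{BCS97} with a variant of Iarrobino's families
of ideals \cite{Iarrobino72}. The exponent $2-2/r$ is also that of the dimension
of the Hilbert scheme of points \cite{BI78}.

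We do not speed up the computation of the annihilator itself. Also, converting
an element between a given monomial basis and the basis of
Theorem~\ref{thm:mult} costs $O(D^2)$ operations here. We leave open whether
the bound $\softO(D^{2-2/r})$ holds in the given monomial basis when $V$ is much
larger than $D$.

\section{Recurrences and Quotient Algebras}
\label{sec:prelim}

This section fixes the notation and recalls the standard algorithms that we use.

\subsection{Staircases, normal forms and sequences}
\label{sec:prelim:staircases}

Let $R=\K[x_1,\dots,x_r]$ with $r\ge2$. For $m\in\N^r$ we write
$x^m=x_1^{m_1}\cdots x_r^{m_r}$ and $|m|=m_1+\dots+m_r$; exponents are compared
coordinatewise by $\le$. For $\Omega\subset\N^r$, we denote by $R_\Omega$ the
space of polynomials supported in $\Omega$, and by $f|_\Omega$ the sum of the
terms of $f$ with exponent in $\Omega$. The coefficient of $x^m$ in $f$ is
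$f_m$. For a tuple $s$ of positive integers, the \emph{box} with sides $s$ is
\[
  B(s)=\{a\in\N^r \mid a_i<s_i \text{ for all } i\}.
\]
Its largest element is $s-\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

A \emph{staircase} is a finite nonempty set $S\subset\N^r$ such that $u\in S$
and $0\le v\le u$ imply $v\in S$. Boxes are staircases, and so is the Minkowski
sum of two staircases. Let $I$ be an ideal of $R$ such that $\Q=R/I$ has finite
dimension $D\ge1$, called the \emph{degree} of $I$. A staircase $S$ is a
\emph{staircase for $I$} if the monomials $x^u$, $u\in S$, form a basis of $\Q$.
The standard monomials for any monomial order give such a staircase.

Given $S$, the \emph{normal form} $\NF(f)$ is the unique element of $R_S$
congruent to $f$ modulo $I$. For $m\in\N^r$ and $u\in S$ we set
\[
  \tau(m,u)=\NF(x^m)_u .
\]
The \emph{multiplication matrices} are the matrices of multiplication by
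$x_1,\dots,x_r$ in this basis. They can be computed from a reduced Gr\"obner
basis in $O(D^3)$ operations \cite{FGLM93}.

A sequence $\sigma=(\sigma_m)_{m\in\N^r}$ over $\K$ defines a linear form on $R$
by $x^m\mapsto\sigma_m$. We say that $I$ \emph{cancels} $\sigma$ if this form
vanishes on $I$. In that case
\begin{equation}
  \label{eq:extension}
  \sigma_m=\sum_{u\in S}\tau(m,u)\,\sigma_u \qquad\text{for all } m\in\N^r .
\end{equation}
The annihilator of a vector sequence is the largest ideal which cancels all its
components. Note that $I$ is the annihilator of the vector sequence
$(\NF(x^m))_m$, so that no special structure of $I$ can be assumed.

\begin{example}
Let $I=\langle xy,\,y^e-x^e\rangle\subset\K[x,y]$ with $e\ge2$. Its standard
monomials for the lexicographic order with $x\prec y$ are
$1,x,\dots,x^e,y,\dots,y^{e-1}$. Here $D=2e$, while the smallest box containing
the staircase has volume $e(e+1)$.
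\end{example}

\subsection{Computational model and tools}
\label{sec:prelim:tools}

We count operations in $\K$, and not manipulations of exponents. The constants
in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $r$, and $\softO(\cdot)$ omits
polylogarithmic factors. We fix a feasible exponent $2<\omega\le3$ for matrix
multiplication. Inverses and row rank profiles of matrices with $O(D)$ rows and
columns cost $O(D^\omega)$ \cite{KG85,BCS97}.

Univariate polynomials of degree less than $t$ are multiplied by a bilinear
algorithm in $\M(t)=O(t\log t\log\log t)$ operations \cite{CK91}. As usual we
take $\M(t)/t$ nondecreasing and $\M(2t)=O(\M(t))$. By Kronecker substitution,
two polynomials supported in $B(2s)$ are multiplied in $O(\M(|B(s)|))$
operations.

All our precomputations use Keller-Gehrig's doubling technique \cite{KG85}, in
the following form.

\begin{lemma}
\label{lem:krylov}
Fix a basis of $\Q$. Given $f\in\Q$ and the matrices of multiplication by
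$a_1,\dots,a_r\in\Q$, one can compute $fa^m$ for all $m$ in a box of volume
$W\ge2$ in $O(D^{\omega-1}W+D^\omega\log W)$ operations.
\end{lemma}

\begin{proof}
Round the sides up to powers of two. Start from the box $\{0\}$ and double one
side at a time. Doubling side $i$ from $2^j$ to $2^{j+1}$ means multiplying all
known vectors by the matrix of $a_i^{2^j}$, which is then squared. There are
$O(\log W)$ steps, and the number of vectors doubles at each of them.
\end{proof}

\section{Normal forms via boundary layers}
\label{sec:layers}

In this section $\K$ is any field, and elements of $\Q$ are written in the
monomial basis.

\begin{theorem}
\label{thm:nf}
Let $S$ be a staircase for an ideal $I$ of degree $D$. Assume $S\subset B(n)$
with $n_1\ge\dots\ge n_r\ge1$ and $n_1\ge2$, and let
\[
  V=n_1\cdots n_r,\qquad \Phi=\frac{V^2}{n_1n_2}.
\]
From the multiplication matrices one can compute a table of $O(\Phi\log V)$
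elements of $\K$, in $O(D^{\omega-1}V+D^\omega\log V)$ operations. With this
table, the normal form of any $f\in R_{B(2n)}$, and the product of any two
elements of $\Q$, can be computed in
\[
  O\!\left(\Phi\,\frac{\M(V)}{V}\log V\right)\subset\softO(\Phi)
\]
operations. If $r\ge3$ and $n_1=\dots=n_r$, then this cost and the size of the
table are both $O(V^{2-2/r})$. All these algorithms are deterministic.
\end{theorem}

The proof occupies the rest of the section. Rounding the $n_i$ up changes $V$
and $\Phi$ by constant factors, so we assume that they are powers of two.

\subsection{Layers and cells}
\label{sec:layers:cells}

Let $\kappa=\log_2(2n_1)$. For $0\le k\le\kappa$, let $B_k$ be the box whose
$i$th side is $\max(1,2n_i/2^k)$. Then
\begin{equation}
  \label{eq:boxes}
  B_0=B(2n),\qquad B_\kappa=\{0\},\qquad B_{k+1}+B_{k+1}\subset B_k .
\end{equation}
The \emph{outer} and \emph{inner layers} of level $k$ are
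\[
  E_k=(S+B_k)\setminus S,
  \qquad
  L_k=\{u\in S\mid u+B_k\not\subset S\}.
\]
They shrink as $k$ grows, and $E_\kappa=L_\kappa=\emptyset$. At the other end we
have $L_0=S$, because $2n_1-1\ge n_1$, and $B(2n)\subset S\cup E_0$, because
$0\in S$.

Let $0\le k<\kappa$ and let $s$ be the tuple of sides of $B_{k+1}$. We partition
$\N^r$ into the \emph{cells} of level $k$, which are the sets $c+B_{k+1}$ with
$c=(j_1s_1,\dots,j_rs_r)$ and $j\in\N^r$. We call $j$ the \emph{index} of this
cell, $c$ its \emph{bottom} and $c+s-\mathbf 1$ its \emph{top}. A
\emph{boundary cell} is a cell which meets $E_k\cup L_k$. The next lemma shows
that there are few of them, whatever the shape of $S$.

\begin{lemma}
\label{lem:cells}
Let $0\le k<\kappa$ and $G_k=\prod_i\min(n_i,2^k)$. Each cell of level $k$ has
$V/G_k$ elements, and the number $N_k$ of boundary cells is $O(G_k/2^k)$.
\end{lemma}

\begin{proof}
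Call a coordinate $i$ \emph{active} if $n_i\ge2^k$; the first coordinate is
active. If $i$ is active, then $s_i=n_i/2^k$ and the $i$th side of $B_k$ is
$2s_i$. Otherwise both $s_i$ and the $i$th side of $B_k$ are $1$. This gives the
size of the cells.

Since $E_k\cup L_k\subset S+B_k$, the index $j$ of a boundary cell satisfies
$j_i<3\cdot2^k$ for active $i$, and $j_i<n_i$ for the other $i$. Let
$\varepsilon\in\{0,1\}^r$ be the indicator vector of the active coordinates.
Partition this range of indices into maximal chains
$j,j+\varepsilon,j+2\varepsilon,\dots$ The first index of a chain has $j_i=0$
for some active $i$. Hence there are at most $r3^{r-1}G_k/2^k$ chains.

We show that a chain contains at most five boundary cells. Otherwise there are
$b,b'\in E_k\cup L_k$ in cells of indices $j$ and $j+t\varepsilon$ with $t\ge5$.
Then $b'_i-b_i>4s_i$ for active $i$, and $b'_i=b_i$ for the other $i$. Thus
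$b'\ge b+2\gamma$, where $\gamma$ is the largest element of $B_k$. Since
$b'\in S+B_k$, there is $a\le\gamma$ with $b'-a\in S$. As $b'-a\ge b+\gamma$, we
get $b+\gamma\in S$, and so $b+B_k\subset S$. This contradicts
$b\in E_k\cup L_k$.
\end{proof}

\subsection{From one level to the next}
\label{sec:layers:recursion}

The \emph{problem of level $k$} is to compute $\NF(g)|_{L_k}$, given
$g\in R_{E_k}$. It is trivial for $k=\kappa$. The case $k=0$ is the one we need:
for $f\in R_{B(2n)}$,
\begin{equation}
  \label{eq:top}
  \NF(f)=f|_S+\NF(f|_{E_0})|_{L_0}.
\end{equation}
We reduce level $k<\kappa$ to a single instance of level $k+1$.

Let $C_k^-$ be the set of bottoms of cells of level $k$ which belong to $E_k$,
and let $C_k^+$ be the set of tops which belong to $L_k$. Both sets have at most
$N_k$ elements. If $b\in E_k$, then the bottom of its cell belongs to the
staircase $S+B_k$. Either this bottom is in $C_k^-$, or it is in $S$ and then
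$b\in E_{k+1}$. By grouping the terms of $g\in R_{E_k}$ according to their
cells, we can therefore write
\begin{equation}
  \label{eq:split}
  g=g^\circ+\sum_{m\in C_k^-}x^m P^{(m)},
  \qquad g^\circ\in R_{E_{k+1}},\quad P^{(m)}\in R_{B_{k+1}} .
\end{equation}
The first lemma below gives the normal form of $g$ on the thinner layer
$L_{k+1}$. The second one extends it to $L_k$.

\begin{lemma}
\label{lem:outer}
With the notation of \eqref{eq:split}, let $F^{(m)}=\NF(x^m)|_{L_k}$ and
$h=g^\circ+\sum_{m\in C_k^-}F^{(m)}P^{(m)}$. Then
\[
  \NF(g)|_{L_{k+1}}=h|_{L_{k+1}}+\NF(h|_{E_{k+1}})|_{L_{k+1}} .
\]
\end{lemma}

\begin{proof}
The polynomial $g'=g^\circ+\sum_m\NF(x^m)P^{(m)}$ is congruent to $g$ modulo
$I$, and it is supported in $S+B_{k+1}=S\cup E_{k+1}$. Hence
$\NF(g)=g'|_S+\NF(g'|_{E_{k+1}})$. It remains to see that $g'$ and $h$ agree on
$E_{k+1}\cup L_{k+1}$. Every exponent of $g'-h$ has the form $u+a$ with
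$u\in S\setminus L_k$ and $a\in B_{k+1}$. By \eqref{eq:boxes} we have
$u+a+B_{k+1}\subset u+B_k\subset S$, so that $u+a\in S\setminus L_{k+1}$.
\end{proof}

\begin{lemma}
\label{lem:inner}
Let $g\in R_{E_k}$ and $q=\NF(g)|_{L_{k+1}}$. Let $u\in L_k\setminus L_{k+1}$,
let $w$ be the top of its cell of level $k$, and let $a=w-u$. Then $w\in C_k^+$
and
\begin{equation}
  \label{eq:inner}
  \NF(g)_u=\sum_{b\in E_k\cup L_k}(g-q)_b\;\tau(a+b,w).
\end{equation}
\end{lemma}

\begin{proof}
We have $a\in B_{k+1}$ and $u\in S\setminus L_{k+1}$, so $w\in S$. Since
$w\ge u$ and $u+B_k\not\subset S$, we also have $w+B_k\not\subset S$. Thus
$w\in C_k^+$.

Write $\NF(g)=q+v$, with $v$ supported in $S\setminus L_{k+1}$. By definition of
$L_{k+1}$, the polynomial $x^av$ is supported in $S$. It is congruent to
$x^a(g-q)$ modulo $I$, so
\[
  \NF\bigl(x^a(g-q)\bigr)=x^av .
\]
The coefficient of $x^w$ on the right is $v_u=\NF(g)_u$. The one on the left is
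the sum in \eqref{eq:inner}, because $g-q$ is supported in $E_k\cup L_k$.
\end{proof}

Algorithm~\ref{algo:layer} applies these two lemmas. They prove its correctness
by descending induction on $k$.

\begin{algorithm}[ht]
\caption{\textsc{Layer}$(k,g)$}
\label{algo:layer}
\begin{algorithmic}[1]
\Require a level $0\le k\le\kappa$ and $g\in R_{E_k}$
\Ensure $\NF(g)|_{L_k}$
\If{$k=\kappa$} \Return $0$ \EndIf
\State write $g=g^\circ+\sum_{m\in C_k^-}x^mP^{(m)}$ as in \eqref{eq:split}
\State $h\gets g^\circ+\sum_{m\in C_k^-}F^{(m)}P^{(m)}$ \label{line:outer}
\State $q\gets h|_{L_{k+1}}+\textsc{Layer}(k+1,\,h|_{E_{k+1}})$
\For{$w\in C_k^+$}
  \State compute $\eta(w,a)=\sum_b(g-q)_b\,\tau(a+b,w)$ for all $a\in B_{k+1}$
  \label{line:inner}
\EndFor
\State \Return $q+\sum_{u\in L_k\setminus L_{k+1}}\eta(w(u),w(u)-u)\,x^u$, where
$w(u)$ is the top of the cell of $u$
\end{algorithmic}
\end{algorithm}

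\subsection{Cost analysis}
\label{sec:layers:cost}

For each level $k<\kappa$, the table contains
\begin{itemize}
\item the values $\tau(m,u)$ for $m\in C_k^-$ and $u\in L_k$, that is, the
  polynomials $F^{(m)}$;
\item the values $\tau(c+b,w)$, for $w\in C_k^+$, $c$ the bottom of a boundary
  cell, and $b\in B_{k+1}+B_{k+1}$.
\end{itemize}
This makes $O(N_k^2V/G_k)$ elements. All of them are coefficients of normal
forms of monomials with exponent in $B(5n)$, so Lemma~\ref{lem:krylov} gives the
stated cost for the precomputation.

At line~\ref{line:outer}, cut each $F^{(m)}$ along the boundary cells. This
leaves at most $N_k^2$ products of polynomials supported in $B_{k+1}$, whose
results are shifted and added. At line~\ref{line:inner}, cut $g-q$ in the same
way. Write $B_{k+1}=B(s)$. The contribution of the cell with bottom $c$ to
$\eta(w,a)$ is the coefficient of $x^{a+s-\mathbf 1}$ in
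\[
  \Bigl(\sum_{b\in B(s)}(g-q)_{c+b}\,x^{s-\mathbf 1-b}\Bigr)
  \Bigl(\sum_{b'\in B(s)+B(s)}\tau(c+b',w)\,x^{b'}\Bigr).
\]
So one product for each pair $(w,c)$ handles all $a\in B(s)$, and there are at
most $N_k^2$ such pairs. Apart from the recursive call, level $k$ thus costs
$O(N_k^2\,\M(V/G_k))$ operations.

Set $\Phi_k=VG_k/4^k$. By Lemma~\ref{lem:cells}, level $k$ stores $O(\Phi_k)$
elements and costs
\begin{equation}
  \label{eq:levelcost}
  O\!\left(\Phi_k\,\frac{\M(V/G_k)}{V/G_k}\right).
\end{equation}
Since $G_k\le4^kn_3\cdots n_r$, we have $\Phi_k\le\Phi$. There are
$\kappa=O(\log V)$ levels, each visited once. With \eqref{eq:top}, this proves
the general bounds for normal forms.

Suppose now that $r\ge3$ and that all sides are equal, so that
$\Phi=V^{2-2/r}$. Write $n_1/2^k=2^j$ with $j\ge0$. Then $V/G_k=2^{jr}$ and
$\Phi_k=2^{-j(r-2)}\Phi$. Hence \eqref{eq:levelcost} is
$O((j+1)^2\,2^{-j(r-2)}\Phi)$, and the sum over $j$ is $O(\Phi)$. The same holds
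for the size of the table.

Finally, the product of two elements of $R_S$ is computed in $O(\M(V))$
operations, which is within all these bounds, and it is supported in $B(2n)$.
This completes the proof of Theorem~\ref{thm:nf}.

\section{Multiplication via a change of generators}
\label{sec:generators}

We now give bounds in terms of $D$ alone. For radical ideals, the classical way
to obtain them is to pass to a primitive element. In general there is none, so
we keep $r$ generators and choose them in such a way that the staircase fits in
a cube of volume $O(D)$.

\begin{theorem}
\label{thm:mult}
Let $I\subset R$ have degree $D\ge2$, and assume that $\K$ has at least
$4r^2D^{1+1/r}$ elements.
\begin{enumerate}
\item There is a basis of $\Q=R/I$ in which, with a precomputed table, a product
  costs $O(\M(D)\log D)$ operations if $r=2$, and $O(D^{2-2/r})$ operations if
  $r\ge3$. The table has $O(D\log D)$ and $O(D^{2-2/r})$ elements,
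  respectively.
\item Given the multiplication matrices for some staircase for $I$, a Las Vegas
  algorithm computes this basis and the table in an expected $\softO(D^\omega)$
  operations.
\item The tensor rank of the multiplication of $\Q$ is at most $4^rr!\,D$. It is
  at most $4^rD$ if $\K$ has characteristic zero.
\end{enumerate}
\end{theorem}

Let $\nu\ge1$ be the least integer such that $\binom{\nu+r}{r}>D$. Then
\begin{equation}
  \label{eq:nu}
  \frac{\nu^r}{r!}\le\binom{\nu-1+r}{r}\le D,
  \qquad\text{and in particular}\quad \nu\le rD^{1/r}.
\end{equation}
For $a=(a_1,\dots,a_r)\in\Q^r$, let $I_a$ be the kernel of the map $R\to\Q$
which sends $x_i$ to $a_i$. Let $S(a)$ be the staircase of $I_a$ for the graded
lexicographic order $\prec$.

For a set $T\subset\N^r$ with $D$ elements, let $\Delta_T(a)$ be the determinant
of the family $(a^u)_{u\in T}$ in a fixed basis of $\Q$. It is a polynomial in
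the $rD$ coordinates of $a$, of degree at most the \emph{weight}
$\wt(T)=\sum_{u\in T}|u|$. We call $T$ \emph{admissible} for $\Q$ if this
polynomial is nonzero. For example, any staircase for $I$ is admissible. Neither
admissibility nor $S(a)$ changes when the field is extended, so in the proofs of
the next two lemmas we assume that $\K$ is infinite. The first lemma is the
usual Gr\"obner degeneration.

\begin{lemma}
\label{lem:degeneration}
Suppose that $a\in\Q^r$ generates $\Q$. Let $S=S(a)$ and
$\Q_0=R/\langle x^m\mid m\notin S\rangle$. Every set which is admissible for
$\Q_0$ is admissible for $\Q$.
\end{lemma}

\begin{proof}
For $u,v\in S$, write $a^ua^v=\sum_{p\in S}c_{uvp}\,a^p$. If $u+v\in S$, the sum
is the single term $a^{u+v}$. Otherwise it only involves exponents $p\prec u+v$.
Let $N$ be an integer larger than all coordinates of the elements of $S+S$, and
let $\pi(m)=N^r|m|+\sum_iN^{r-i}m_i$. The function $\pi$ is linear, and it is
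strictly increasing for $\prec$ on $S+S$.

For $z\in\K\setminus\{0\}$, the basis $(z^{\pi(u)}a^u)_{u\in S}$ of $\Q$ has
structure constants $c_{uvp}\,z^{\pi(u+v)-\pi(p)}$, and its element of index $0$
is $1$. These constants are polynomials in $z$. Their values at $z=0$ are the
structure constants of $\Q_0$ in its monomial basis.

Let $T$ be admissible for $\Q_0$, and choose $r$ coordinate vectors for which
the determinant in $\Q_0$ is nonzero. Computing the determinant from the same
vectors and the above structure constants gives a polynomial in $z$ which is
nonzero at $0$. It is then nonzero at some $z\ne0$, so $T$ is admissible for
$\Q$.
\end{proof}

\begin{lemma}
\label{lem:cube}
Let $T$ have minimal weight among the sets admissible for $\Q$, and let
$a\in\Q^r$ satisfy $\Delta_T(a)\ne0$. Then $\wt(S(a))=\wt(T)$ and
$S(a)\subset B(2\nu\mathbf 1)$. If $\K$ has characteristic zero, then
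$|u|<2\nu$ for all $u\in S(a)$.
\end{lemma}

\begin{proof}
The tuple $a$ generates $\Q$, so $S=S(a)$ has $D$ elements and is admissible.
Since the order is graded, for every $j$ we have
\[
  \#\{u\in S\mid |u|\le j\}
  =\dim\operatorname{span}\{a^m\mid |m|\le j\}
  \ge\#\{u\in T\mid |u|\le j\}.
\]
Hence $\wt(S)\le\wt(T)$, and $S$ also has minimal weight.

There are more than $D$ exponents of degree at most $\nu$. One of them is
outside $S$, and since $S$ is a staircase we can choose $m\notin S$ with
$|m|=\nu$. We work in the graded algebra $\Q_0$ of
Lemma~\ref{lem:degeneration}, whose maximal ideal we denote by $\mathfrak m$.
Let $q$ be any quadratic form, and let $b_i=x_i+q\in\Q_0$ for $1\le i\le r$.
Each $b^u$ is the sum of $x^u$ and of terms of higher degree. Therefore, for
every $j\ge0$, the elements $b^u$ with $u\in S$ and $|u|\ge j$ form a basis of
$\mathfrak m^j$.

As $x^m=0$ in $\Q_0$, we have $b^m\in\mathfrak m^{\nu+1}$. Suppose that
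$b^m\ne0$. Then in the basis $(b^u)_{u\in S}$ it has a nonzero coordinate at
some $u$ with $|u|>\nu$. The set $(S\setminus\{u\})\cup\{m\}$ is thus admissible
for $\Q_0$, and hence for $\Q$ by Lemma~\ref{lem:degeneration}. Its weight is
less than $\wt(S)$, which is a contradiction.

So $b^m=0$. Its homogeneous component of degree $2\nu$ is $q^\nu$, and therefore
$q^\nu=0$ in $\Q_0$ for every quadratic form $q$. Taking $q=x_i^2$ gives
$x_i^{2\nu}=0$ for all $i$, that is, $S\subset B(2\nu\mathbf 1)$. More
generally, $\ell^{2\nu}=0$ for every linear form $\ell$. In characteristic zero
these powers span all forms of degree $2\nu$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Let $T$ be admissible of minimal weight. Lemma~\ref{lem:cube}, applied over an
infinite extension of $\K$, and \eqref{eq:nu} give
\[
  \deg\Delta_T\le\wt(T)<2r\nu D\le2r^2D^{1+1/r}.
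\]
Choose the coordinates of $a$ independently and uniformly in a finite subset of
$\K$ with at least $4r^2D^{1+1/r}$ elements. Then $\Delta_T(a)\ne0$ with
probability at least $1/2$ \cite{Schwartz80}. For such an $a$, the algebra $\Q$
is isomorphic to $R/I_a$, and $S(a)$ lies in a cube of volume
$(2\nu)^r\le2^rr!\,D$. Theorem~\ref{thm:nf} applied to $I_a$ proves the first
claim, for the basis $(a^u)_{u\in S(a)}$.

For the second claim, let $S_0$ be the given staircase. Every $u\in S_0$
satisfies $\prod_i(u_i+1)\le D$. So $S_0$ is covered by the boxes of volume at
most $2^rD$ whose sides are powers of two, and there are $O(\log^rD)$ of them.
Applying Lemma~\ref{lem:krylov} to each box gives $a_ix^u$ for all $u\in S_0$,
that is, the matrix of multiplication by $a_i$. One more application gives the
$O(D)$ elements $a^m$ with $|m|\le2r\nu$. We sort them according to $\prec$ and
compute the row rank profile, which consists of the elements of $S(a)$ of degree
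at most $2r\nu$. If it has $D$ elements and lies in $B(2\nu\mathbf 1)$, then it
equals $S(a)$ and we accept $a$. Otherwise we start again. Each trial costs
$\softO(D^\omega)$ and succeeds with probability at least $1/2$. We then write
the matrices of the $a_i$ in the new basis and run the precomputation of
Theorem~\ref{thm:nf}, which costs $\softO(D^\omega)$ since $V=O(D)$.

For the third claim, the product of two polynomials supported in $S(a)$ has all
partial degrees at most $4\nu-2$. It is a linear function of its values on a
grid of $(4\nu-1)^r$ points, and such a grid exists since $|\K|\ge4\nu$. Each
value is the product of one linear form in each factor, and the map $R\to\Q$ is
linear. The tensor rank is thus at most $(4\nu)^r\le4^rr!\,D$. In characteristic
zero the product has total degree at most $4\nu-2$, so it is determined by its
values at
\[
  \binom{4\nu-2+r}{r}\le4^r\binom{\nu-1+r}{r}\le4^rD
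\]
suitable points. The first inequality holds because $4\nu-2+i\le4(\nu-1+i)$ for
$i\ge1$.
\end{proof}

If $\K$ is too small, it has an extension $\mathbb L$ of degree $O(\log D)$
which is large enough. The theorem then applies to $\Q\otimes_\K\mathbb L$,
which contains $\Q$. The bounds in its first claim hold up to logarithmic
factors, with elements of $\Q$ stored through their coordinates over
$\mathbb L$.

\section{Lower bounds}
\label{sec:lower}

A \emph{straight-line program} is a list of additions, subtractions and
multiplications, whose operands are inputs, earlier results or arbitrary
constants from $\K$. Its outputs are among the inputs and the results, and its
length is the number of operations. The constants account for unlimited
precomputation. Once the table is fixed, our algorithms for normal forms and
products are such programs. Over an infinite field, allowing divisions would
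only change the constants below, since the outputs have degree at most two
\cite{Strassen73}.

\begin{theorem}
\label{thm:lower}
Assume that $\K$ is infinite.
\begin{enumerate}
\item Let $n_1\ge\dots\ge n_r\ge1$ with $n_2\ge2$, and define $V$ and $\Phi$ as
  in Theorem~\ref{thm:nf}. There is an ideal whose lexicographic staircase lies
  in $B(n)$, such that every straight-line program computing the normal form on
  $R_{B(n)}$ has length at least $\Phi/(18r^2)$.
\item Let $r\ge3$. For every large $D$ there is an ideal $I$ of degree at most
  $D$ such that, in every basis of $R/I$, every straight-line program computing
  the product has length $\Omega(D^{2-2/r})$.
\end{enumerate}
\end{theorem}

For $r=2$, a product needs $\Omega(D)$ operations simply because it has $D$
linearly independent quadratic outputs. Both parts of the theorem rely on the
following family of ideals. We use the lexicographic order in which $x_1$ is the
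smallest variable.

\begin{lemma}
\label{lem:family}
For $n$ as above, there are a staircase $S\subset B(n)$, an integer
$p\ge\Phi/(9r^2)$ and pairs $(m^{(j)},u^{(j)})\in B(n)\times S$, for
$1\le j\le p$, with the following property. For every $\lambda\in\K^p$ there is
an ideal $I_\lambda$ with lexicographic staircase $S$ such that
$\tau(m^{(j)},u^{(j)})=\lambda_j$ for all $j$.
\end{lemma}

\begin{proof}
Let $\rho=\lfloor n_1/n_2\rfloor$ and $z=(x_1^\rho,x_2,\dots,x_r)$. Every
monomial can be written uniquely as $x_1^iz^c$ with $0\le i<\rho$ and
$c\in\N^r$. The box $H=B(n_2,n_2,n_3,\dots,n_r)$ has $n_2V/n_1$ elements, whose
degrees take at most $rn_2$ values. Let $t$ be a most frequent degree and $h$
the number of elements of $H$ of that degree. Then $h\ge V/(rn_1)$, and $h\ge2$
because $H$ has at least two elements of degree $1$. Let $H_1$ consist of the
$\lfloor h/2\rfloor$ lexicographically largest elements of degree $t$, and let
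$H_2$ consist of the others.

Let $J$ be the ideal generated by the $z^c$ with $c\notin H$ or $|c|>t$. For
polynomials $\lambda_{c,c'}\in\K[x_1]$ of degree less than $\rho$, define
\[
  g^{(c)}=z^c-\sum_{c'\in H_2}\lambda_{c,c'}\,z^{c'},
  \qquad
  I_\lambda=J+\langle g^{(c)}\mid c\in H_1\rangle .
\]
Each $z_ig^{(c)}$ lies in $J$. So $I_\lambda/J$ is spanned over $\K$ by the
$x_1^ig^{(c)}$ with $i<\rho$. Modulo $J$, the polynomial $x_1^ig^{(c)}$ is the
sum of $x_1^iz^c$ and of a combination of the $x_1^{i'}z^{c'}$ with $i'<\rho$
and $c'\in H_2$. It follows that the monomials
\[
  x_1^iz^c,\qquad\text{with } 0\le i<\rho,\quad c\in H,\quad
  \text{and either } |c|<t \text{ or } c\in H_2,
\]
form a basis of $R/I_\lambda$. Their exponents form a staircase
$S\subset B(n)$.

Two distinct exponents of degree $t$ differ in some coordinate other than the
first. Hence the leading monomial of $g^{(c)}$ is $z^c$. Every monomial outside
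$S$ is then a leading monomial of $I_\lambda$, so $S$ is the lexicographic
staircase. Finally $\NF(z^c)=\sum_{c'}\lambda_{c,c'}z^{c'}$ for $c\in H_1$.
The coefficients of the $\lambda_{c,c'}$ are therefore values of $\tau$ at fixed
pairs, and their number is
\[
  p=\rho\Bigl\lfloor\frac h2\Bigr\rfloor\Bigl\lceil\frac h2\Bigr\rceil
  \ge\frac{n_1}{2n_2}\cdot\frac{2h^2}{9}\ge\frac{\Phi}{9r^2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the following fact. Any $p$ rational functions in fewer than $p$
variables are algebraically dependent over $\K$, so the points they define lie
in a hypersurface of $\K^p$. As $\K$ is infinite, finitely many hypersurfaces do
not cover $\K^p$.

A program of length $\ell$ uses at most $2\ell$ constants. Its \emph{skeleton}
is obtained by replacing them with indeterminates. For given numbers of inputs
and outputs, there are finitely many skeletons of bounded length.

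For the first claim, suppose that a program computes normal forms modulo
$I_\lambda$. Running it on the monomials $x^{m^{(j)}}$ expresses $\lambda$ as a
polynomial function of its constants, and this function depends only on the
skeleton. By the fact above, some $\lambda$ is not obtained from any skeleton of
length less than $p/2$. For this ideal the length is at least
$p/2\ge\Phi/(18r^2)$.

For the second claim, take all sides equal to $N=\lfloor D^{1/r}\rfloor$. Then
$|S|\le N^r\le D$ and $p\ge N^{2r-2}/(9r^2)$. Suppose that a program of length
$\ell$ multiplies in some basis of $R/I_\lambda$. Consider as parameters its
constants, together with the coordinates of $1,x_1,\dots,x_r$ in that basis.
There are at most $2\ell+(r+1)D$ parameters. Running the program repeatedly, in
a fixed order, gives the coordinates of every $x^m$ with $m\in B(n)$ as
polynomials in the parameters.

The $x^u$ with $u\in S$ form a basis. So Cramer's rule expresses $\lambda$ by
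rational functions of the parameters, which depend only on the skeleton and
whose denominator is nonzero at the actual parameters. Hence, for some
$\lambda$, all programs in all bases satisfy $2\ell+(r+1)D\ge p$. For $r\ge3$ we
have $D=o(p)$, and so $\ell=\Omega(D^{2-2/r})$.
\end{proof}

\section{Applications to recurrent sequences}
\label{sec:applications}

\subsection{Extending a sequence and computing remote terms}

Both univariate algorithms recalled in the introduction now extend to several
indices.

\begin{corollary}
\label{cor:sequences}
Let $\sigma$ be a sequence canceled by $I$, given by its terms on a staircase
$S$ for $I$.
\begin{enumerate}
\item With the assumptions and the precomputation of Theorem~\ref{thm:nf}, all
  terms $\sigma_m$ with $m\in B(2n)$ can be computed in $\softO(\Phi)$
  operations.
\item With the assumptions and the precomputation of Theorem~\ref{thm:mult}, and
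  after $O(D^2)$ further operations depending on $\sigma$, any term $\sigma_m$
  can be computed in $\softO(D^{2-2/r})\cdot\log(|m|+2)$ operations.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:extension}, the map in the first claim is the transpose of the
normal form map on $R_{B(2n)}$. Every polynomial product in
Algorithm~\ref{algo:layer} has one factor taken from the table, so the algorithm
is a linear program in its input. The transposition principle \cite{BCS97,BLS03}
turns it into a program for the transposed map, of the same length up to a
constant factor and $O(V)$ further operations.

For the second claim we follow \cite{Fiduccia85}. The change of basis gives the
coordinates of $x_1,\dots,x_r$ in the basis of Theorem~\ref{thm:mult}, and the
values of the linear form $\sigma$ on that basis. We compute $x^m$ in $\Q$ by
repeated squaring and apply this form.
\end{proof}

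\subsection{Sequences of truncated polynomials}

Let $\A=\K[x]/\langle x^d\rangle$, and let $(U_j)_{j\ge0}$ be a linearly
recurrent sequence of vectors over $\A$, of order $\delta$. Let
$I\subset\K[x,y]$ be the preimage of its annihilator in $\A[y]$, and assume that
$I$ has degree $D\ge2$. The algorithms of \cite{HNS21} give a Gr\"obner basis of
$I$ for the lexicographic order with $x\prec y$. The following bounds depend
neither on the length of the vectors nor on the number of elements of that
basis.

\begin{corollary}
From the reduced lexicographic Gr\"obner basis of $I$, one can compute in
polynomial time a table of $O(\delta d\log(\delta d))$ elements of $\K$. With
it, the normal form of any polynomial of degree less than $2\delta$ in $\A[y]$,
or any one element of the Gr\"obner basis, is obtained in
$O(\M(\delta d)\log(\delta d))$ operations.

If $|\K|\ge16D^{3/2}$ and $U_0,\dots,U_{\delta-1}$ are also given, then after a
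Las Vegas precomputation in expected polynomial time, any one coefficient of any
entry of $U_N$ is obtained in $O(\M(D)\log D\log(N+d+2))$ operations.
\end{corollary}

\begin{proof}
The ideal contains $x^d$ and a polynomial which is monic of degree $\delta$ in
$y$, so its staircase lies in $B(d,\delta)$. Apply Theorem~\ref{thm:nf},
exchanging the variables if $\delta>d$; here $\Phi=V=\delta d$. The elements of
the reduced basis have the form $x^iy^j-\NF(x^iy^j)$ with $i\le d$ and
$j\le\delta$.

For the second claim, fix an entry of the vectors. Let $\sigma_{i,j}$ be the
coefficient of $x^{d-1}$ in that entry of $x^iU_j$. This sequence is canceled by
$I$ \cite[Sec.~2.2]{HNS21}, and the coefficient of $x^i$ in the entry of $U_N$
is $\sigma_{d-1-i,N}$. We proceed as in Corollary~\ref{cor:sequences}, with the
bound of Theorem~\ref{thm:mult} for $r=2$.
\end{proof}

\subsection{Two-dimensional cyclic codes}

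A two-dimensional cyclic code of length $V=n_1n_2\ge2$ is the image of an ideal
$I\supset\langle x^{n_1}-1,\,y^{n_2}-1\rangle$ in
$\K[x,y]/\langle x^{n_1}-1,\,y^{n_2}-1\rangle$. If $I$ is proper, its staircase
$S$ for any monomial order lies in $B(n_1,n_2)$. The map $f\mapsto f-\NF(f)$, on
polynomials supported in $B(n_1,n_2)\setminus S$, is a systematic encoder
\cite{HLS95}. By Theorem~\ref{thm:nf}, every such code over any field can be
encoded systematically in $O(\M(V)\log V)$ operations, after a precomputation
which depends only on the code.

\end{document}
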